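# A priori relaxation of matrix-vector products in projection eigensolvers: residual gap, restarts and convergence rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study projection methods for eigenvalues of a general matrix $A$ whose products with vectors are inexact. Simoncini's relaxation theorem bounds the gap between the true and computed Arnoldi residuals, but its tolerances depend on later iterations and it does not imply convergence. Given a target set and a lower bound for its separation from the unwanted part of $A$, we prove a gap bound whose tolerances are known when they are needed. It covers invariant subspaces, any orthogonal expansion, and any number of restarts that retain a sufficiently accurate approximation. For a simple eigenvalue and a sufficiently small final tolerance, we show that the minimal residual of the unrestarted relaxed Arnoldi method obeys the resolvent bound of the exact method up to an explicit factor. The resulting delay stays bounded as the tolerance tends to zero, and its dependence on the resolvent norm has the optimal exponent. We also prove local convergence with sufficiently long restart cycles, and convergence of Ritz pairs under a field of values condition. Finally, if only the eigenvalue is wanted and $A^*$ can also be applied, the errors may grow like the inverse product of the left and right residual norms.

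## 1. Introduction

We consider the approximation of an eigenpair, or of a small invariant subspace, of $A\in\mathbb C^{n\times n}$ by the Arnoldi method and related schemes, when the $k$th product is only available as

$$Av_k+f_k .$$

The norm of $f_k$ can be prescribed, at a cost, while its direction is unknown. The standard example is a shift-and-invert operator applied through an iterative solver.

Bouras and Frayssé [3] observed that $\|f_k\|$ can often grow as the residual decreases. Simoncini [14, Theorem 3.1] explained this for $m$ steps of the unrestarted Arnoldi method. The true and computed residuals of a Ritz pair differ by at most $\varepsilon$ if

$$\|f_k\|\le \frac{\delta_{m,k-1}}{2m\|r_{k-1}\|}\,\varepsilon \tag{1.1}$$

at the steps where two closeness conditions [14, (3.3), (3.4)] hold, and $\|f_k\|\le\varepsilon/m$ at the other steps. Here $r_{k-1}$ is a computed residual. The separation $\delta_{m,k-1}$ and both conditions refer to the final Hessenberg matrix $H_m$, which depends on the errors still to be chosen. In computations, (1.1) is therefore replaced by a heuristic. The theorem also does not show that the computed residual becomes small. The convergence rate and the effect of restarts are left open in [14, sec. 7].

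Freitag and Spence [5] and Xue and Elman [19] extended the gap analysis to the implicitly restarted Arnoldi method. To our knowledge, their rigorous tolerances also involve projected matrices formed at later steps. Kandler and Schröder [9] gave spectral error bounds for Hermitian inexact Krylov methods. A priori tolerances are known for linear systems [6, 15, 18] and for matrix functions [11]. The convergence of perturbed GMRES is studied in [16], through pseudospectra in [13], and for compact perturbations in [2, 7, 10].

We assume that a target set and a separation bound $\delta$ for $A$ itself are given, and we use the rule

$$\|f_k\|\le\frac{\delta\,\varepsilon}{6m\,\rho_{k-1}},\qquad k=1,\dots,m. \tag{1.2}$$

A possible choice for $\rho_{k-1}$ is the smallest residual norm computed so far for the target, truncated to $[\varepsilon,\delta]$. We obtain three results.

First, (1.2) controls the residual gap with no condition on any later iteration (Theorem 3.1). No Krylov structure is needed. Restarts are allowed if they retain an approximation with residual norm at most the current $\rho_k$, and $m$ then counts all products.

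Second, (1.2) implies convergence to a simple eigenvalue when $\varepsilon$ is below an explicit threshold (Theorem 4.3). Any contour that encloses the unwanted eigenvalues and excludes the target set, with resolvent bound $M$, gives a bound on the minimal residual of the exact Arnoldi method. The unrestarted relaxed method satisfies that bound up to a factor $3e^{\delta M/6}$ and an $O(\varepsilon)$ change in the rate. This remains true when the errors exceed $1/M$, the level at which the usual pseudospectral perturbation argument stops.

Third, a two-sided formula approximates a simple eigenvalue to second order in the residuals, while the errors grow like the inverse product of the two residual norms (Theorem 5.1). This requires the separation bound for $A^*$ as well. For Hermitian matrices one run suffices, and the first power of the residual in (1.1) becomes a square.

Section 2 describes the accumulated perturbation, and section 3 derives the gap bound. Section 4 treats convergence, Ritz pairs, restarts and sharpness. Section 5 is devoted to the two-sided formula, and section 6 comments on the scope of the results.

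We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the 2-norm, the Frobenius norm and the sum of the singular values. The field of values of $B$ is $W(B)$, and $\mathcal K_d(A,v)=\operatorname{span}\{v,\dots,A^{d-1}v\}$. Identity matrices are omitted in expressions such as $z-A$. Apart from the errors $f_k$, all operations are exact.

## 2. Bounds for the accumulated perturbation

### 2.1. Notation

Let $[X,Y]$ be unitary, where $X\in\mathbb C^{n\times\ell}$, $\ell<n$, spans the wanted invariant subspace. With $B=Y^*AY$ we have $Y^*A=BY^*$. We are given $\delta>0$ and a set $\Omega$ of $\ell\times\ell$ matrices such that

$$\operatorname{sep}(L,B):=\min_{\|P\|=1}\|PL-BP\|\ge\delta\qquad\text{for all }L\in\Omega. \tag{2.1}$$

For $\ell=1$ this says that $\sigma_{\min}(B-\theta)\ge\delta$ for all $\theta\in\Omega\subset\mathbb C$. A pair $(L,Z)$ is *admissible* if $L\in\Omega$, $Z\in\mathbb C^{n\times\ell}$ and $Z^*Z=I$. It lies in a subspace if the columns of $Z$ do.

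An *inexact projection process* starts from $\mathcal V_0=\{0\}$. At step $k$ it selects a subspace $\mathcal U_{k-1}\subseteq\mathcal V_{k-1}$ and a unit vector $v_k\perp\mathcal U_{k-1}$. It then sets $\mathcal V_k=\mathcal U_{k-1}\oplus\operatorname{span}\{v_k\}$ and computes $Av_k+f_k$. A step with $\mathcal U_{k-1}\neq\mathcal V_{k-1}$ is a *restart*. Products with other vectors of $\mathcal V_k$ are obtained as linear combinations of stored products. Hence the process works on $\mathcal V_k$ with the matrix $\tilde A_k=A+E_k$, where

$$E_0=0,\qquad E_k=E_{k-1}(I-v_kv_k^*)+f_kv_k^*. \tag{2.2}$$

For a pair in $\mathcal V_k$, the *computed residual* is $R=\tilde A_kZ-ZL$ and the *true residual* is $AZ-ZL$. The computed residual does not change as long as $Z$ is retained.

For the unrestarted Arnoldi method, with $V_k=[v_1,\dots,v_k]$, we have $E_k=[f_1,\dots,f_k]V_k^*$ and

$$\tilde A_kV_k=V_kH_k+h_{k+1,k}v_{k+1}e_k^*,\qquad \mathcal V_k=\mathcal K_k(\tilde A_k,v_1).$$

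Fix $0<\varepsilon\le\delta$ and a maximum number $m$ of products. A *control sequence* is a sequence

$$\delta=\rho_0\ge\rho_1\ge\dots\ge\rho_{m-1}\ge\varepsilon$$

such that, whenever $\rho_k<\delta$, the space $\mathcal U_k$ contains an admissible pair with computed residual norm at most $\rho_k$. The process is *relaxed* if (1.2) holds for a control sequence. Everything proved below about step $k$ uses only $\rho_0,\dots,\rho_{k-1}$.

### 2.2. Action of the perturbation on the invariant subspace

We first record what follows if a perturbation is moderate in norm and small on $X$. The proof starts from the standard residual bound for angles. In [14, sec. 2.2], following a remark of van den Eshof, that bound is applied to $H_m$. We apply it to $A$.

**Lemma 2.1.** *Let $\|EX\|\le2\varepsilon/3$ and $\|E\|\le\delta\varepsilon/(6\rho)$, where $\rho\ge\varepsilon$. Let $(L,Z)$ be admissible and $r=\|(A+E)Z-ZL\|$. Then*

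$$\|EZ\|\le\frac\varepsilon5\Big(4+\frac r\rho\Big),\qquad \delta\|Y^*Z\|\le\|AZ-ZL\|\le2\max\{r,\varepsilon\}.$$

*Proof.* Since $Y^*(AZ-ZL)=B(Y^*Z)-(Y^*Z)L$, condition (2.1) gives

$$\delta\|Y^*Z\|\le\|AZ-ZL\|\le r+\|EZ\|.$$

Writing $Z=XX^*Z+YY^*Z$, we obtain

$$\|EZ\|\le\|EX\|+\|E\|\,\|Y^*Z\|\le\frac{2\varepsilon}3+\frac{\varepsilon r}{6\rho}+\frac16\|EZ\|.$$

This proves the first bound. It implies $r+\|EZ\|\le(6r+4\varepsilon)/5$, which gives the second. ∎

We next show that (1.2) maintains these hypotheses. The difficulty with restarts is that $v_k$ can meet errors made on discarded directions, so that $E_{k-1}v_k\ne0$. However, (2.2) has the form of Broyden's update, and the Frobenius norm identity used in quasi-Newton theory [4] bounds all these terms together.

**Proposition 2.2.** *Let $Q_k$ be the orthogonal projector onto $\mathcal U_k$. In a relaxed process, for $1\le k\le m$,*

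$$\|E_k\|_*\le\frac{\delta\varepsilon}{6\rho_{k-1}}\le\frac\delta6,\qquad \|E_kX\|\le\frac{2\varepsilon}3,\qquad \|(I-Q_{k-1})X\|\le\frac{2\rho_{k-1}}\delta. \tag{2.3}$$

*Proof.* By (2.2), $\|E_k\|_*\le\sum_{j\le k}\|f_j\|$. The first bound follows because the control sequence is nonincreasing. Also by (2.2),

$$\|E_{j-1}v_j\|^2=\|f_j\|^2+\|E_{j-1}\|_F^2-\|E_j\|_F^2 .$$

Multiply by $\rho_{j-1}^2$ and sum over $j\le k$. The Frobenius terms add up to

$$-\sum_{j=1}^{k-1}(\rho_{j-1}^2-\rho_j^2)\|E_j\|_F^2-\rho_{k-1}^2\|E_k\|_F^2\le0 .$$

The Cauchy–Schwarz inequality and (1.2) therefore give

$$\sum_{j\le k}\rho_{j-1}\|E_{j-1}v_j\|\le\Big(k\sum_{j\le k}\rho_{j-1}^2\|f_j\|^2\Big)^{1/2}\le\frac{\delta\varepsilon}6. \tag{2.4}$$

Assume inductively that $\|E_jX\|\le2\varepsilon/3$ for all $j<k$. Fix $j<k$. If $\rho_j<\delta$, Lemma 2.1 applied to $E_j$ yields an admissible pair $(L,Z)$ in $\mathcal U_j$ with $\|Y^*Z\|\le2\rho_j/\delta$. Since

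$$\|(I-ZZ^*)X\|^2=1-\sigma_{\min}(Z^*X)^2=\|Y^*Z\|^2,$$

we get $\|(I-Q_j)X\|\le2\rho_j/\delta$. This is trivial if $\rho_j=\delta$. Thus the third bound holds, and $\|v_j^*X\|\le2\rho_{j-1}/\delta$ for $j\le k$. Finally, (1.2) and (2.4) give

$$\|E_kX\|=\Big\|\sum_{j\le k}(f_j-E_{j-1}v_j)v_j^*X\Big\|\le\frac2\delta\Big(\frac{\delta\varepsilon}6+\frac{\delta\varepsilon}6\Big)=\frac{2\varepsilon}3.\qquad∎$$

## 3. Inexact projection methods

The gap bound now holds for all admissible pairs at once. In particular, Ritz, harmonic Ritz and refined approximations need no separate treatment.

**Theorem 3.1.** *Assume (2.1), and consider a relaxed process, with or without restarts. For every $k\le m$ and every admissible pair $(L,Z)$ in $\mathcal V_k$, with computed residual $R$,*

$$\|(AZ-ZL)-R\|\le\frac\varepsilon5\Big(4+\frac{\|R\|}{\rho_{k-1}}\Big), \tag{3.1}$$

$$\delta\|Y^*Z\|\le\|AZ-ZL\|\le2\max\{\|R\|,\varepsilon\}. \tag{3.2}$$

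*In particular, the residual gap is at most $\varepsilon$ whenever $\|R\|\le\rho_{k-1}$. A pair that passes the test $\|R\|\le\varepsilon$ has true residual norm at most $2\varepsilon$.*

*Proof.* The gap equals $\|E_kZ\|$. By Proposition 2.2, Lemma 2.1 applies with $E=E_k$ and $\rho=\rho_{k-1}$. ∎

Nothing is assumed about the eigenvalues of the projected matrices, and the wanted eigenvalues may form a defective cluster. Compared with (1.1), the constant is 6 instead of 2, and $\delta$ may be smaller or larger than $\delta_{m,k-1}$. For a pair with $\|R\|>\rho_{k-1}$, the bound (3.1) exceeds $\varepsilon$, but by less than $\|R\|/5$.

### 3.1. A practical relaxation strategy

If step $k$ produces an admissible pair with computed residual $R_k$, set

$$\rho_k=\max\{\varepsilon,\min\{\rho_{k-1},\|R_k\|\}\}.$$

Otherwise set $\rho_k=\rho_{k-1}$. This is a control sequence provided each restart retains an admissible pair with computed residual norm at most $\rho_k$ once $\rho_k<\delta$. The best pair found so far qualifies.

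If $A$ is normal and $\ell=1$, then $\Omega$ can be any set at distance at least $\delta$ from the unwanted eigenvalues. For general $A$ and $\ell$, suppose $\operatorname{Re}W(B)\le\mu$. Then $\Omega$ can consist of all $L$ with $\operatorname{Re}W(L)\ge\mu+\delta$. Indeed, if $\|P\|=1$ and the unit vectors $u,w$ satisfy $Pu=w$ and $P^*w=u$, then $w^*(PL-BP)u=u^*Lu-w^*Bw$.

*Remark 3.2.* Some prior information on the separation is needed. Take

$$A=\begin{bmatrix}0&\rho\\ \rho&\mu\end{bmatrix},\qquad v_1=e_1,\quad f_1=0,\quad f_2=\phi e_2,\qquad 0<\rho,\phi\ll\mu .$$

After two steps, the gap for the Ritz value near zero is $\phi\rho/\mu$ to leading order. So $\|f_2\|$ must be $O(\mu\varepsilon/\rho)$, in agreement with (1.2), although the first step reveals nothing about $\mu$.

## 4. Convergence of the inexact Arnoldi method

From now on $\ell=1$, and the process is relaxed. We write $X=x$ and use the basis $[x,Y]$, in which

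$$A=\begin{bmatrix}\lambda&a^*\\0&B\end{bmatrix}.$$

Set

$$\kappa=1+\frac{\|a\|}\delta,\qquad N=\|A-\lambda\|,\qquad\tau=\frac{\delta}{24\kappa}.$$

We assume that $\varepsilon\le\tau$, and that $\Omega$ is compact and contains the disc $D=\{|z-\lambda|\le\kappa\varepsilon\}$. Then $\lambda$ is simple, $N\ge\delta$ and $\kappa\le2N/\delta$. The left eigenvector $y^*=[1,\ a^*(\lambda-B)^{-1}]$ satisfies $\|y\|\le\kappa$. For normal matrices, $\kappa=1$.

Let $K$ be a finite union of disjoint closed Jordan domains, disjoint from $\Omega$, whose interior contains the eigenvalues of $B$. Let $G$ be the Green function of $\mathbb C\setminus K$ with pole at infinity. Thus $G$ is positive and harmonic outside $K$, vanishes on $\partial K$, and equals $\log|z|+O(1)$ at infinity. Put

$$M=\max_{z\in\partial K}\|(z-A)^{-1}\|,\qquad\gamma=\min_{z\in D}G(z)>0 .$$

We measure convergence by the smallest computed residual norm,

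$$\sigma_k=\min\{\|(\tilde A_k-\theta)w\|:\ \theta\in\Omega,\ w\in\mathcal V_k,\ \|w\|=1\}.$$

It is determined by the stored products, and for fixed $\theta$ the minimizer is a refined vector in the sense of Jia [8]. Ritz pairs are treated in section 4.3.

### 4.1. Krylov subspaces of the perturbed matrix

**Lemma 4.1.** *Let $(\theta,w)$ be an admissible pair in $\mathcal V_k$ with computed residual norm at most $\rho$, where $\varepsilon\le\rho\le\tau$. Then*

$$\|Y^*w\|\le\frac1{12\kappa},\qquad|x^*w|\ge0.996,\qquad|\theta-\lambda|\le2.01\kappa\rho .$$

*Moreover, $7/8\le|p^*w|\le11/10$ for every $p$ with $p^*x=1$ and $\|p\|\le6\kappa/5$.*

*Proof.* By (3.2), $\|(A-\theta)w\|\le2\rho$ and $\|Y^*w\|\le2\rho/\delta$. This gives the first two bounds. The identity $x^*(A-\theta)w=(\lambda-\theta)x^*w+a^*Y^*w$ yields $0.996|\lambda-\theta|\le2\kappa\rho$. Finally, $|p^*w-x^*w|\le\|p\|\,\|Y^*w\|\le1/10$. ∎

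The matrix $\tilde A_k$ may have many eigenvalues outside $K$. We cancel the corresponding poles of its resolvent with a determinant. This use of meromorphic resolvents follows the approach of Nevanlinna [10] and of Hyvönen and Nevanlinna [7] to linear systems. It suits our problem because (2.3) bounds $E_k$ in the trace norm.

**Proposition 4.2.** *For $1\le k\le m$, the matrix $\tilde A_k$ has an eigenvalue $\tilde\lambda\in D$ with a left eigenvector $\tilde y$ such that*

$$\tilde y^*x=1,\qquad\|\tilde y\|\le\frac{6\kappa}5,\qquad\|\tilde y-y\|\le\frac{6\kappa}{5\delta}\big(\|E_k\|+\kappa\varepsilon\big). \tag{4.1}$$

*If $d\ge1$ and $\mathcal K_d(\tilde A_k,v)\subseteq\mathcal V_k$, then*

$$|\tilde y^*v|\,\sigma_k\le1.45\,NM\,\|(\tilde A_k-\lambda)v\|\,\exp\big(M\|E_k\|_*-d\gamma\big). \tag{4.2}$$

*Proof.* We drop the index $k$ from the matrices and write

$$\tilde A=\begin{bmatrix}\lambda+g_0&\tilde a^*\\ g&\tilde B\end{bmatrix},\qquad Ex=\begin{bmatrix}g_0\\ g\end{bmatrix}.$$

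For $z\in D$, (2.1) and (2.3) give $\|(z-\tilde B)^{-1}\|\le6/(5\delta)$. Also $\|\tilde a\|\le(\kappa-5/6)\delta$. Hence $p(z)^*=[1,\ \tilde a^*(z-\tilde B)^{-1}]$ has norm at most $6\kappa/5$.

Since $\|Ex\|\le2\varepsilon/3$, the continuous map $z\mapsto\lambda+p(z)^*Ex$ sends $D$ into itself. By Brouwer's theorem it has a fixed point $\tilde\lambda$. Direct multiplication shows that

$$\tilde y=p(\tilde\lambda),\qquad\tilde x=\begin{bmatrix}1\\(\tilde\lambda-\tilde B)^{-1}g\end{bmatrix}$$

are left and right eigenvectors for $\tilde\lambda$. The last bound in (4.1) follows from

$$(\tilde y-y)^*Y(\tilde\lambda-\tilde B)=y^*EY-(\tilde\lambda-\lambda)y^*Y .$$

Let $P$ be the orthogonal projector onto $\mathcal V_k$, and let $\operatorname{adj}$ denote the adjugate. The function

$$\Psi(z)=\frac{(I-P)\operatorname{adj}(z-\tilde A)\,v}{\det(z-B)}$$

is rational, with all poles in the interior of $K$. For large $|z|$,

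$$\Psi(z)=\frac{\det(z-\tilde A)}{\det(z-B)}\sum_{j\ge d}z^{-j-1}(I-P)\tilde A^jv=O(|z|^{-d}).$$

Next let $z\in\partial K$, $S=(z-A)^{-1}$ and $r=(\tilde A-\lambda)v$. Apply $(I-P)\operatorname{adj}(z-\tilde A)$ to the identity $(z-\tilde A)v=(z-\lambda)v-r$. The left side vanishes because $Pv=v$. Using $z-\tilde A=(z-A)(I-SE)$, we obtain

$$\Psi(z)=\frac{(I-P)\operatorname{adj}(z-\tilde A)\,r}{\det(z-A)}=(I-P)\operatorname{adj}(I-SE)\,Sr .$$

The norm of an adjugate is the product of the $n-1$ largest singular values. The $i$th singular value of $I-SE$ exceeds that of $SE$ by at most one. Therefore

$$\|\Psi(z)\|\le M\|r\|\,e^{\|SE\|_*}\le M\|r\|\,e^{M\|E\|_*},\qquad z\in\partial K.$$

The function $\log\|\Psi\|+dG$ is subharmonic outside $K$, unless $\Psi\equiv0$, and it is bounded above at infinity. The maximum principle gives

$$\|\Psi(\tilde\lambda)\|\le M\|r\|\exp\big(M\|E\|_*-d\gamma\big). \tag{4.3}$$

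The matrix $\tilde\lambda-\tilde A$ has rank $n-1$, so its adjugate is a multiple of $\tilde x\tilde y^*$. The $(1,1)$ entry identifies the multiple as $\det(\tilde\lambda-\tilde B)$. The eigenvalues $\mu_i$ of $(\tilde\lambda-B)^{-1}Y^*EY$ satisfy $\sum|\mu_i|\le\|E\|_*/\delta\le1/6$. Thus

$$\Big|\frac{\det(\tilde\lambda-\tilde B)}{\det(\tilde\lambda-B)}\Big|=\prod_i|1-\mu_i|\ge\frac56 .$$

Let $\vartheta$ be the angle between $\tilde x$ and $\mathcal V_k$. As $\|\tilde x\|\ge1$, we have $\|\Psi(\tilde\lambda)\|\ge\frac56|\tilde y^*v|\sin\vartheta$. A unit vector $w\in\mathcal V_k$ at angle $\vartheta$ from $\tilde x$ gives

$$\sigma_k\le\|(\tilde A-\tilde\lambda)w\|\le\|\tilde A-\tilde\lambda\|\sin\vartheta\le\Big(N+\frac\delta6+\frac\delta{24}\Big)\sin\vartheta\le\frac{29}{24}N\sin\vartheta .$$

Together with (4.3), these inequalities prove (4.2). ∎

### 4.2. The unrestarted method

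Let $\omega=\min\{1,|y^*v_1|\}$, and assume $\omega>0$. When all errors vanish, the preceding proof gives

$$\sigma_k\le\frac{N^2M}{\omega}\,e^{-kG(\lambda)}. \tag{4.4}$$

This is a bound of the familiar potential-theoretic type for the exact method; cf. [1]. To extend it, we must show that late errors, which may be much larger than $\omega\delta$, cannot remove the wanted component of $v_1$.

**Theorem 4.3.** *Under the assumptions of this section, let $\varepsilon\le\omega\delta/(1000\kappa^3)$. Then the unrestarted relaxed Arnoldi method satisfies*

$$\sigma_k\le\frac{3N^2M}{\omega}\exp\Big(\frac{\delta M\varepsilon}{6\rho_{k-1}}\Big)e^{-k\gamma},\qquad k\le m, \tag{4.5}$$

*and $\sigma_k=0$ if it breaks down at step $k$. In particular, if*

$$m\gamma\ge\log\frac{3N^2M}{\omega\varepsilon}+\frac{\delta M}6, \tag{4.6}$$

*then within $m$ steps it produces an admissible pair with computed residual norm at most $\varepsilon$ and true residual norm at most $2\varepsilon$.*

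*Proof.* Let $\tilde\lambda,\tilde y$ belong to $\tilde A_k$ as in Proposition 4.2. We claim that

$$|\tilde y^*v_1|\ge\omega/2. \tag{4.7}$$

Put $\sigma_0=\infty$. If $\sigma_{j-1}>\tau$, then $\rho_{j-1}>\tau$, and (2.3) gives $\|E_j\|\le4\kappa\varepsilon$. In particular, if $\sigma_{k-1}>\tau$, then (4.1) yields $\|\tilde y-y\|\le6\kappa^2\varepsilon/\delta\le\omega/2$, and (4.7) holds.

Otherwise, let $j<k$ be the first index with $\sigma_j\le\tau$, and let $w\in\mathcal V_j$ be a unit vector attaining $\sigma_j$. The $j+1$ vectors

$$(\lambda-\tilde A_j)v_1,\ \dots,\ (\lambda-\tilde A_j)v_{j-1},\ v_1,\ w$$

lie in the $j$-dimensional space $\mathcal V_j$. Hence there is a nontrivial relation

$$(\lambda-\tilde A_j)t=\alpha v_1-\beta w,\qquad t\in\mathcal V_{j-1}. \tag{4.8}$$

Since $\lambda\in\Omega$ and $\sigma_{j-1}>\tau$, the left side has norm at least $\tau\|t\|$. We can therefore normalize so that $|\alpha|+|\beta|=1$, and then $\|t\|\le1/\tau$.

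Because there are no restarts, $\tilde A_kt=\tilde A_jt$. Multiplying (4.8) by $y^*$ and by $\tilde y^*$ gives

$$|\alpha y^*v_1-\beta y^*w|=|y^*E_jt|\le96\kappa^3\varepsilon/\delta\le0.096\,\omega,$$

$$|\alpha\tilde y^*v_1-\beta\tilde y^*w|=|\lambda-\tilde\lambda|\,|\tilde y^*t|\le29\kappa^3\varepsilon/\delta\le0.029\,\omega .$$

Lemma 4.1 applies to $w$ with $p=y$ and with $p=\tilde y$. Let $\mu=\max\{|\alpha|,1/2\}$. If $|\alpha|\ge1/2$, the first inequality gives $1.1|\beta|\ge0.808\,\mu\omega$. If $|\alpha|<1/2$, then $|\beta|>1/2\ge\mu\omega$. In both cases $|\beta|\ge0.7\mu\omega$. The second inequality now gives

$$\mu|\tilde y^*v_1|\ge\tfrac78\cdot0.7\,\mu\omega-0.058\,\mu\omega\ge\tfrac12\mu\omega,$$

which proves (4.7).

Apply (4.2) with $v=v_1$ and $d=k$. Since $\|(\tilde A_k-\lambda)v_1\|\le N+\|f_1\|\le1.001N$, the bounds (2.3) and (4.7) give (4.5). At a breakdown, $\mathcal V_k$ is invariant under $\tilde A_k$, so we may let $d\to\infty$. The last assertion follows from $\rho_{k-1}\ge\varepsilon$ and Theorem 3.1. ∎

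For fixed $K$ we have $\gamma=G(\lambda)-O(\varepsilon)$. The number of steps required by (4.6) thus exceeds the number required by (4.4) by an amount that stays bounded as $\varepsilon\to0$.

If $M\varepsilon\le1$, one may also stop decreasing the control sequence at $\max\{\varepsilon,\delta M\varepsilon\}$. With this safeguard, the term $\delta M/6$ in (4.6) becomes $1/6$.

### 4.3. Ritz pairs and restarts

A Ritz pair is an eigenpair of the compression of $\tilde A_k$ to $\mathcal V_k$. Even with exact products, a good subspace need not yield good Ritz pairs, so we add a field of values condition.

**Proposition 4.4.** *Suppose that the disc $D'=\{|z-\lambda|\le\delta\}$ lies in $\Omega$ and has distance at least $\delta$ from $W(B)$. If $\max\{\sigma_k,\varepsilon\}\le\delta^2/(48N)$, there is an admissible Ritz pair in $\mathcal V_k$ with computed residual norm at most $3N\sigma_k/\delta$.*

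*Proof.* Let $(\theta,w)$ attain $\sigma_k$. Since $\delta^2/(48N)\le\tau$, Lemma 4.1 gives $s:=\|Y^*w\|\le1/(12\kappa)$ and $|\theta-\lambda|\le\delta/10$. Every unit vector $u\perp w$ satisfies $|x^*u|\le s$. For $z\in D'$, the block form of $A$ therefore gives

$$|u^*(\tilde A_k-z)u|\ge\delta(1-s^2)-\delta s^2-\|a\|s-\delta/6\ge2\delta/3 .$$

In an orthonormal basis $[w,U]$ of $\mathcal V_k$, the compression has the form

$$\begin{bmatrix}\theta+h_0&b^*\\ h&H'\end{bmatrix},\qquad|h_0|,\|h\|\le\sigma_k,\qquad\|b\|\le\frac{7N}6,$$

and $\|(z-H')^{-1}\|\le3/(2\delta)$ on $D'$. On this disc, the values of $z\mapsto\theta+h_0+b^*(z-H')^{-1}h$ lie within $3N\sigma_k/\delta\le\delta/16$ of $\theta$. The map therefore has a fixed point $\zeta\in D'$.

This $\zeta$ is a Ritz value, and its Ritz vector $w+U(\zeta-H')^{-1}h$ has norm at least one. With $P$ the orthogonal projector onto $\mathcal V_k$, its computed residual is

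$$(I-P)(\tilde A_k-\theta)w+(I-P)(\tilde A_k-\lambda)U(\zeta-H')^{-1}h .$$

The norm of this vector is at most $\sigma_k+7N\sigma_k/(4\delta)\le3N\sigma_k/\delta$. ∎

We now turn to restarts. A *cycle of degree $d$* starts from a current pair $(\theta,w)$, retains $w$ throughout, and ends at a step $k$ with $\mathcal K_d(\tilde A_k,w)\subseteq\mathcal V_k$. One example is a restart with $\operatorname{span}\{w\}$ followed by $d-1$ Arnoldi steps. Another is a Krylov–Schur restart [17] that retains $w$, followed by $d-1$ Arnoldi steps. In both cases the stored products map each space of the cycle into the next.

**Corollary 4.5.** *Suppose that $q:=5\kappa NM\,e^{\delta M/6-d\gamma}<1$. Assume that the control sequence has reached a value $\rho^{(0)}\le\tau$, and that the current pair is admissible with computed residual norm at most $\rho^{(0)}$. Continue with cycles $i=0,1,\dots$ of degree $d$, within the total of $m$ products. In cycle $i$, use the value*

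$$\rho^{(i)}=\max\{\varepsilon,q^i\rho^{(0)}\}$$

*in (1.2), and take a pair attaining $\sigma_k$ as the next current pair. Then after $i$ cycles the computed and true residual norms are at most $\rho^{(i)}$ and $2\rho^{(i)}$, respectively.*

*If $D'$ satisfies the hypothesis of Proposition 4.4 and $\rho^{(0)}\le\delta^2/(48N)$, one may instead take the admissible Ritz pair of smallest residual norm, with $q$ replaced throughout by $3Nq/\delta$.*

*Proof.* Suppose cycle $i$ starts with computed residual norm at most $\rho^{(i)}$. Then $\rho^{(i)}$ is a valid control value throughout the cycle. At its end, Lemma 4.1 gives $|\tilde y^*w|\ge7/8$ and $\|(\tilde A_k-\lambda)w\|\le3.01\kappa\rho^{(i)}$. Since $1.45\cdot3.01\cdot8/7<5$, (4.2) gives

$$\sigma_k\le q\rho^{(i)}\le\rho^{(i+1)}.$$

Induction and (3.2) prove the first statement. For the second, apply Proposition 4.4 at the end of each cycle. ∎

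### 4.4. Sharpness of the delay

The number of steps needed in (4.4) depends on $M$ logarithmically, whereas (4.6) contains a linear term. Without the safeguard, no smaller power of $\delta M$ suffices.

**Proposition 4.6.** *For every $\nu\in(0,1)$ there are fixed $\delta,\Omega,K$ and a sequence of matrices with $\lambda=0$, $\kappa=1$, $N<2$ and $M\to\infty$ with the following property. Let $\varepsilon=10^{-5}/M$. For every $m\le M^\nu$, some relaxed Arnoldi run satisfying the hypotheses of Theorem 4.3, with $\omega\ge1/2$, has $\sigma_m>\varepsilon$. With the same starting vector, the exact method finds the eigenpair in $O(\log M)$ steps.*

*Proof.* Choose $0<r_0<\sqrt3/2<r_1<0.9$ with $0.9/r_1>(0.9/r_0)^\nu$. Let $\zeta_1,\zeta_2,\zeta_3$ be the cube roots of unity, and let $K$ consist of the three discs $|z-\zeta_i|\le r_0$. Set $\delta=1/20$ and $\Omega=\{|z|\le1/20\}$.

For $p\ge2$, let $J$ be a direct sum of at least $30(0.9/r_0)^p$ lower shift matrices of order $p$. Define

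$$B=\bigoplus_{i=1}^3(\zeta_i+0.9J),\qquad A=0\oplus B .$$

Condition (2.1) holds. The finite Neumann series of the resolvent and its corner entry give

$$(0.9/r_0)^p\le M\le30(0.9/r_0)^p .$$

The minimal polynomial of $A$ has degree $3p+1=O(\log M)$. This proves the claim about the exact method whenever $x^*v_1\ne0$.

Let $\eta=(r_1/0.9)^p$. Then $M\eta\ge1$, and $M^\nu\eta\to0$ as $p\to\infty$. Obtain $\hat J$ from $J$ by replacing the zeros on its first subdiagonal by $\eta$, and define $\hat B,\hat A$ accordingly. Put

$$b=\frac{e_1\oplus e_1\oplus e_1}{\sqrt3},\qquad\xi=\frac{\varepsilon}{240m\eta},\qquad v_1=\frac{1\oplus\xi b}{\sqrt{1+\xi^2}},\qquad f_k=(\hat A-A)v_k .$$

For large $p$, uniformly in $m\le M^\nu$, we have $\varepsilon\le2\xi\le10^{-5}$. Hence $\omega\ge1/2$ and $\varepsilon\le\omega\delta/1000$. Moreover, $f_1=0$ and $\|Av_1\|\le2\xi$, so $\rho_k=2\xi$, $k\ge1$, defines a control sequence. For $k\ge2$ the right side of (1.2) equals $\eta\ge\|f_k\|$. The run is therefore relaxed, and it coincides with the exact Arnoldi method for $\hat A$.

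Let $\varphi$ be a polynomial of degree at most $m$, with Taylor coefficients $c_{ij}$ at $\zeta_i$. For $j\le m$,

$$(0.9\hat J)^je_1=0.9^j\eta^{\lfloor j/p\rfloor}e_{j+1},\qquad 0.9^j\eta^{\lfloor j/p\rfloor}\ge r_1^j .$$

Consequently,

$$\|\varphi(\hat B)b\|^2\ge\frac13\sum_{i,j}|c_{ij}|^2r_1^{2j}.$$

In particular, there is no breakdown. Each boundary point of the triangle with vertices $\zeta_i$ lies within $\sqrt3/2$ of a vertex. The Cauchy–Schwarz inequality and the maximum principle on this triangle give

$$|\varphi(0)|\le c\,\|\varphi(\hat B)b\|,\qquad c=\sqrt3\,\Big(1-\frac3{4r_1^2}\Big)^{-1/2}.$$

Every unit vector $w\in\mathcal V_m$ is a multiple of some $\varphi(0)\oplus\xi\varphi(\hat B)b$, so $\|Y^*w\|\ge\xi/(2c)$. Since $\sigma_{\min}(\hat B-\theta)\ge1/20$ on $\Omega$,

$$\sigma_m\ge\frac{\xi}{40c}\ge\frac{\varepsilon}{9600\,c\,M^\nu\eta}>\varepsilon$$

for large $p$. ∎

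## 5. Two-sided approximation of the eigenvalue

With exact products, a two-sided Rayleigh quotient has an error of second order in the residuals. Simoncini [14, sec. 6] notes that the Ritz values of the inexact Lanczos method lose this property. We recover second order accuracy for the two-sided Arnoldi scheme of Ruhe [12].

We keep the assumptions on $\Omega$ and $\varepsilon$ made at the start of section 4; the set $K$ is not needed. Suppose that (2.1) also holds, with the same $\delta$, for $A^*$, its eigenvector $y_0=y/\|y\|$ and some set $\Omega'$. Run the unrestarted inexact Arnoldi method for $A$ and for $A^*$, marking the quantities of the second run by primes. Require

$$\|f_j\|,\ \|f_j'\|\le\frac{\delta\,\varepsilon^2}{6m\,\rho_{j-1}\rho'_{j-1}}. \tag{5.1}$$

Since $\rho_{j-1},\rho'_{j-1}\ge\varepsilon$, both runs are relaxed, and Theorem 4.3 applies to each under its hypotheses.

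Each number $v_i'^*Av_j$ can be estimated from either run. We use the product computed earlier, and define $T_k\in\mathbb C^{k\times k}$ by

$$(T_k)_{ij}=\begin{cases}v_i'^*(Av_j+f_j),&j\le i,\\ (A^*v_i'+f_i')^*v_j,&j>i.\end{cases}$$

No additional products are required.

**Theorem 5.1.** *Under these assumptions, let $w=V_ku$ and $w'=V_k'u'$ belong to admissible pairs of the two runs, with computed residual norms at most $\varepsilon$. Then $w'^*w\ne0$ and*

$$\Big|\frac{u'^*T_ku}{w'^*w}-\lambda\Big|\le\frac{17\kappa^2\varepsilon^2}{\delta}.$$

*Proof.* Let $P_j,P_j'$ be the orthogonal projectors onto $\mathcal V_j,\mathcal V_j'$. By (2.3) and (3.2),

$$\|(I-P_{j-1})w\|\le\|Y^*w\|+\|(I-P_{j-1})x\|\le4\rho_{j-1}/\delta .$$

This also bounds $|u_j|$ and $\|(I-P_j)w\|$. The analogous bounds hold for the second run. By the definition of $T_k$,

$$u'^*T_ku-w'^*Aw=\sum_{j=1}^ku_j\,w'^*(I-P'_{j-1})f_j+\sum_{j=1}^k\overline{u'_j}\,f_j'^*(I-P_j)w .$$

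By (5.1), each of these $2k$ terms has modulus at most $8\varepsilon^2/(3m\delta)$.

Next, $y_0^*(A-\lambda)=0$, and the component of $w'$ orthogonal to $y_0$ has norm at most $2\varepsilon/\delta\le1/(12\kappa)$. Using (3.2) and Lemma 4.1, we get

$$|w'^*(A-\lambda)w|\le\frac{2\varepsilon}\delta\,(2\varepsilon+2.01\kappa\varepsilon)\le\frac{8.02\,\kappa\varepsilon^2}\delta .$$

Hence $|u'^*T_ku-\lambda w'^*w|\le13.4\,\kappa\varepsilon^2/\delta$. Finally, $|y_0^*x|\ge1/\kappa$ gives

$$|w'^*w|\ge0.996\Big(\frac{0.996}\kappa-\frac1{12\kappa}\Big)-\frac1{12\kappa}\ge\frac{0.8}\kappa .$$

Dividing proves the theorem. ∎

If $A$ is Hermitian, the second run can be a copy of the first. Then $\kappa=1$, and $T_k$ is the tridiagonal matrix formed from the diagonal of $H_k$, its subdiagonal, and the conjugate transpose of that subdiagonal. For an eigenvalue tolerance $\mathrm{tol}=17\varepsilon^2/\delta$, condition (5.1) reads

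$$\|f_j\|\le\frac{\mathrm{tol}}{102\,m}\Big(\frac{\delta}{\rho_{j-1}}\Big)^2 .$$

*Remark 5.2.* The example of Remark 3.2 shows that the exponent 2 cannot be increased. With $f_2=\phi e_2$, the data are exact for the Hermitian matrix $A+\phi e_2e_2^*$. Its small eigenvalue differs from that of $A$ by $\phi\rho^2/\mu^2$ to leading order. The example also shows why the eigenvalues of $H_k$ do not suffice: with $f_2=\phi e_1$, the small eigenvalue of $H_2$ moves by $\phi\rho/\mu$ to leading order.

## 6. Further comments

The results rest on the two properties of $E_k$ in (2.3). Its action on the wanted subspace is of order $\varepsilon$, which controls the residual gap and uses only the orthogonality of each new vector to the retained space. Its trace norm is at most $\delta/6$, which controls the delay.

The tolerances require $\Omega$ and $\delta$ as input. Remark 3.2 shows that such information cannot in general be inferred from the steps already taken. Theorem 4.3 compares the relaxed method with the bound (4.4), not with an individual exact run, which may converge faster than that bound.

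The gap theorem covers invariant subspaces, but the convergence theorems concern one simple eigenvalue, and the restarted convergence result is local. Convergence rates for several eigenvalues with locking, and the effect of rounding errors in the orthogonalization, are not treated here.
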